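\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A short proof of the local stability and Hopf bifurcation properties of a Rate Control Protocol (RCP) with two delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A router running the Rate Control Protocol (RCP) adjusts its advertised rate in response to rate mismatch and, optionally, queue size. Abuthahir and Raina studied a small buffer fluid model of RCP with one bottleneck link and two equally weighted round-trip times. They found that the Hopf bifurcation at which stability is lost is always super-critical without queue feedback, and can be sub-critical with it. Their argument uses a center manifold computation, followed by plots of the resulting expressions. We give a short proof, from the Hopf theorem alone and with no formula for a Lyapunov coefficient. In logarithmic form the model involves just two functions of one variable, and three Fourier coefficients give the direction of bifurcation for both designs. The signs then follow from elementary inequalities. We also show that, with queue feedback and round-trip times within a factor of five of each other, the bifurcation changes type exactly once as the utilization grows.
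\end{abstract}

\end{frontmatter}

\section{Introduction}

In explicit congestion control, routers tell the sources how fast to send. The Rate Control Protocol (RCP) computes this rate from two signals: the mismatch between load and capacity, and the queue size. Kelly, Raina and Voice~\cite{krv} introduced a proportionally fair version for small buffers, and their simulations cast doubt on the value of the second signal. Since feedback is delayed, either design oscillates when its gain is too high. One way to compare the designs is to ask how the oscillation starts. A super-critical Hopf bifurcation creates small stable limit cycles, while a sub-critical one creates unstable cycles.

Abuthahir and Raina~\cite{ar} made this comparison for one link and two round-trip times. Their main result is that the first Hopf bifurcation is super-critical for all delays without queue feedback, and can be of either type with it. They expand the model into twelve non-linear monomials in three variables, and carry out the center manifold and normal form procedure of~\cite{hkw,raina}. The signs of the resulting expressions are read from plots. The case of one delay is treated in~\cite{arv}, by substitution into a formula from~\cite{raina}. Without queue feedback the model is a logistic equation with two delays, for which Rao and Preetish~\cite{rp} performed the center manifold reduction and evaluated a numerical example. Such computations can be shortened by quoting a general formula for the Lyapunov coefficient~\cite{fm,stech}, which leaves the reduction to the cited work. Bal\'azs and R\"ost~\cite{br} obtain in this way a simple criterion for Wright-type equations with one delay.

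We need neither the reduction nor such a formula. The model can be written as
\[
\frac{d}{dt}\log(1+u)=-k\,h(w),
\]
where $w$ is the average of two translates of $u$. Each side contains one function of one variable, so a single expansion serves for both sides and there are no mixed monomials. Moreover, averaging two translates multiplies each harmonic by a real cosine and a pure phase. The equation for the first harmonic is therefore already in polar form, and its modulus and argument give the direction of bifurcation.

The tools are classical. The logarithm is the usual substitution for Wright's equation; see~\cite{br}. Balancing the harmonics of orders zero, one and two at a Hopf point goes back at least to Allwright~\cite{allwright} and Mees and Chua~\cite{mc}, and a related perturbation method was applied to congestion control in~\cite{ding}. What we add is the arrangement that makes the two-delay calculation a few lines long, and proofs of the signs. Apart from the principle of linearized stability, the only result on delay equations that we quote is the Hopf theorem, on which~\cite{ar} also relies. In the form used here it gives no information on the direction of bifurcation.

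Section~\ref{sec:models} brings the two designs to a common form. Section~\ref{sec:stab} locates the loss of stability, and Section~\ref{sec:hopf} determines its type. Section~\ref{sec:contr} sums up. The Appendix states the Hopf theorem and contains the Fourier calculation.

\section{Models}
\label{sec:models}

Consider a link of capacity $C>0$ that advertises the rate $R(t)$ to two sets of flows, with round-trip times $0<\tau_1\le\tau_2$. Put
\[
y(t)=R(t-\tau_1)+R(t-\tau_2),\qquad \overline T=(\tau_1+\tau_2)/2 .
\]
The model with queue feedback~\cite{ar,krv} is, for $0<y<C$,
\begin{equation}\label{eq:withq}
\frac{d}{dt}R(t)=\frac{\kappa aR(t)}{C\overline T}\left(C-y(t)-\frac{bC\,y(t)}{2\big(C-y(t)\big)}\right),
\end{equation}
and the model without queue feedback is
\begin{equation}\label{eq:noq}
\frac{d}{dt}R(t)=\frac{\kappa aR(t)}{\gamma C\overline T}\big(\gamma C-y(t)\big).
\end{equation}
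Here $a,b,\gamma>0$ are protocol parameters, and $\kappa>0$ is the exogenous bifurcation parameter of~\cite{ar}.

The equilibrium of~\eqref{eq:withq} is $R^*=\rho C/2$, where the utilization $\rho\in(0,1)$ is determined by $b=2(1-\rho)^2/\rho$. For $y=2R^*(1+w)$ we get
\[
1-\frac yC-\frac{by}{2(C-y)}=-\rho w-\frac{(1-\rho)w}{1-\rho-\rho w}=:-(1+\rho)\,h(w),
\]
and the geometric series gives
\begin{equation}\label{eq:h}
h(w)=w+\eta w^2+(1+\rho)\eta^2w^3+O(w^4),\qquad \eta=\frac{\rho}{1-\rho^2}.
\end{equation}
For~\eqref{eq:noq} we have $R^*=\gamma C/2$ and $1-y/(\gamma C)=-w$, which is the same expression with $\rho=0$. From now on, \emph{the value $\rho=0$ stands for the model without queue feedback}, whatever its utilization $\gamma$.

Write $R=R^*(1+u)$ and measure time in units of $(\tau_1+\tau_2)/\pi$. Both models become
\begin{equation}\label{eq:model}
\frac{d}{dt}\log\big(1+u(t)\big)=-k\,h\big(w(t)\big),\qquad
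w(t)=\frac{u(t-\frac\pi2+\delta)+u(t-\frac\pi2-\delta)}{2},
\end{equation}
where
\[
k=\frac{2\kappa a(1+\rho)}{\pi},\qquad
\delta=\frac{\pi(\tau_2-\tau_1)}{2(\tau_1+\tau_2)}\in\Big[0,\frac\pi2\Big).
\]
We shall use the abbreviations
\[
c=\cos\delta,\qquad r=\frac{\cos2\delta}{\cos\delta}=2c-\frac1c,\qquad
L=\frac2\pi(1+\delta\tan\delta),\qquad q=c\eta .
\]

\section{Local Stability Analysis}
\label{sec:stab}

The linearization of~\eqref{eq:model} is $\dot u=-kw$, with characteristic equation
\begin{equation}\label{eq:char}
\Delta(\lambda):=\lambda+ke^{-\pi\lambda/2}\cosh(\delta\lambda)=0 .
\end{equation}
Its stability threshold is known, and is quoted in~\cite{ar} from St\'ep\'an~\cite{stepan}. We include a proof, which also supplies the hypotheses of the Hopf theorem.

\begin{theorem}\label{thm:stab}
In either model, let
\[
\kappa_c=\frac{\pi}{2a(1+\rho)\cos\delta}.
\]
For $\kappa<\kappa_c$ all roots of~\eqref{eq:char} have negative real part, so $R^*$ is locally exponentially stable. For $\kappa>\kappa_c$ some root has positive real part, so $R^*$ is unstable. At $\kappa=\kappa_c$ the roots $\pm i$ are simple and cross the imaginary axis to the right with non-zero speed, and all other roots have negative real part.
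\end{theorem}

\begin{proof}
The value $\kappa_c$ corresponds to $k=1/c$. Zero is never a root, and $i\omega$ with $\omega>0$ is a root exactly when
\begin{equation}\label{eq:G}
G(k,\omega):=\frac{k\cos(\delta\omega)}{\omega}\,e^{i\pi(1-\omega)/2}
\end{equation}
equals $1$. This forces $\omega$ to be an odd integer $n$, with $k|\cos n\delta|=n$. The case $n=1$ occurs exactly at $k=1/c$. For $n\ge3$, put $\vartheta=\pi/2-\delta\in(0,\pi/2]$. Then $|\cos n\delta|=|\sin n\vartheta|<n\sin\vartheta=nc$, so $k>1/c$.

At any root we have $\partial_k\Delta=-\lambda/k$ and
\[
\Delta'(\lambda)=\lambda Z,\qquad Z=\frac\pi2+\frac1\lambda-\delta\tanh(\delta\lambda).
\]
On the imaginary axis $\re Z=\pi/2$. Hence every imaginary root is simple, and $d\lambda/dk=1/(kZ)$ has positive real part there.

Roots with $\re\lambda\ge0$ satisfy $|\lambda|\le k$. There are none for $k\le1/2$, since both numbers $e^{-(\pi/2\pm\delta)\lambda}$ would have positive real part, and so would $\Delta(\lambda)$. By Rouch\'e's theorem, roots can enter or leave the right half-plane only across the imaginary axis. We have seen that, as $k$ grows, the first to enter are $\pm i$ at $k=1/c$, and that none leaves.
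\end{proof}

In particular, for $\kappa=1$ the equilibrium is locally stable for all delays if $a(1+\rho)<\pi/2$ with queue feedback, and if $a<\pi/2$ without it.

\section{Local Hopf Bifurcation Analysis}
\label{sec:hopf}

We now describe the limit cycles that appear at $\kappa_c$. The next theorem contains the main result of~\cite{ar}. It is stated in the original time variable.

\begin{theorem}\label{thm:main}
For all $0<\tau_1\le\tau_2$, both~\eqref{eq:withq} and~\eqref{eq:noq} undergo a Hopf bifurcation at $\kappa_c$. The bifurcating solutions, indexed by small $\eps>0$, have period $P=2(\tau_1+\tau_2)+O(\eps^2)$ and satisfy
\[
\frac{R(t)}{R^*}=1+2\eps\cos\frac{2\pi t}{P}+O(\eps^2),\qquad
\frac{\kappa}{\kappa_c}=1+\mu\eps^2+O(\eps^3),
\]
where
\begin{equation}\label{eq:mu}
\mu=1+2cq+(1-3\rho)q^2-\frac{(1+2qr)\big(2-qr+L(r+2q)\big)}{4+r^2}
\end{equation}
depends only on $\rho$ and $\tau_2/\tau_1$. If $\mu>0$, the bifurcation is super-critical and the cycles are orbitally asymptotically stable. If $\mu<0$, it is sub-critical and they are unstable. Moreover:
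\begin{enumerate}
\item[(i)] Without queue feedback, $\mu>1/4$ for all delays.
\item[(ii)] With queue feedback and $\tau_2\le5\tau_1$, there is a $\rho_c\in(0,1)$, depending only on $\tau_2/\tau_1$, such that $\mu>0$ for $\rho<\rho_c$ and $\mu<0$ for $\rho>\rho_c$.
\item[(iii)] With queue feedback, the delays alone can change the type: at $\rho=0.9$, we have $\mu<0$ if $\tau_2\le3\tau_1$, and $\mu>0$ if $\tau_2=5\tau_1$.
\end{enumerate}
\end{theorem}

Everything before (i) is proved in the Appendix. The sign statements rest on the inequality
\begin{equation}\label{eq:L}
0<Lc=\frac2\pi(\cos\delta+\delta\sin\delta)<1 .
\end{equation}
It holds because $\cos\delta+\delta\sin\delta$ has derivative $\delta\cos\delta$, and so increases strictly from $1$ to $\pi/2$ on $[0,\pi/2]$.

\subsection{Without queue feedback}

Since $r/c=2-1/c^2\le1$, inequality~\eqref{eq:L} gives $Lr<1$. Putting $\rho=q=0$ in~\eqref{eq:mu}, we obtain
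\[
\mu=1-\frac{2+Lr}{4+r^2}>1-\frac34=\frac14 ,
\]
which is (i).

\subsection{With queue feedback}

Now $q>0$. Collecting powers of $q$ in~\eqref{eq:mu}, and using $2c-r=1/c$, we get
\begin{equation}\label{eq:mono}
\frac{(4+r^2)\,\mu}{q^2}=\frac{A}{q^2}+\frac{B}{q}+3(1-\rho)(4+r^2)-4(2+Lr),
\end{equation}
where
\[
A=2+r^2-Lr>0,\qquad B=\frac3c-2(L-c)(1+r^2).
\]
Suppose that $\tau_2\le5\tau_1$, that is, $c\ge1/2$. Then $|r|\le1$ and $r/c\ge-2$, so~\eqref{eq:L} gives
\[
Lr>-2,\qquad cB>3-2(1-c^2)(1+r^2)\ge0 .
\]
As $\rho$ runs through $(0,1)$, the number $q$ increases from $0$ to $\infty$. Hence the right side of~\eqref{eq:mono} decreases strictly from $+\infty$ to the negative limit $-4(2+Lr)$. This proves (ii).

For (iii), let $\rho=0.9$, so that $q=90c/19$. If $\tau_2\le3\tau_1$, then $c\ge1/\sqrt2$ and $0\le r\le1$. Thus $q>3$, $A\le3$ and $B<3\sqrt2+4<9$, and the right side of~\eqref{eq:mono} is less than $\frac13+3+\frac32-8<0$. If $\tau_2=5\tau_1$, then $r=-1$ and $L=2/\pi+2/\sqrt3>1.7$. As $A,B>0$, the right side then exceeds $\frac32-4(2-L)>0$. \qed

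\subsection{Numerical computations}

The following comparisons are not part of the proof. The functions $\tilde f$ and $\mu_2$ plotted in~\cite[Sections 4.1 and 4.2]{ar} are, in our notation, $-\pi c^4A$ and $\mu/\rho^2$. Table~\ref{tab:ex} evaluates~\eqref{eq:mu} at the four examples for which that paper computes bifurcation diagrams. For equal delays, \eqref{eq:mu} gives $\rho_c\approx0.6621$, as in~\cite{arv}. For $\rho=0$ and $\tau_2=2\tau_1$ it gives $\mu\approx0.4280$; multiplied by the critical growth rate $1.2092$, this is the value $0.5175$ found in~\cite{rp}.

\begin{table}[ht]
\centering
\caption{Formula~\eqref{eq:mu} at the numerical examples of~\cite{ar}.}
\label{tab:ex}
\begin{tabular}{ccrl}
\hline
$\tau_2/\tau_1$ & $\rho$ & $\mu$ & Type found in~\cite{ar}\\
\hline
$7$   & $0.90$ & $4.26$   & super-critical\\
$3/2$ & $0.90$ & $-34.26$ & sub-critical\\
$2$   & $0.55$ & $0.55$   & super-critical\\
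$2$   & $0.90$ & $-29.65$ & sub-critical\\
\hline
\end{tabular}
\end{table}

\section{Contributions}
\label{sec:contr}

For the single link model with two delays, we recovered the stability and bifurcation results of~\cite{ar} from the one function~\eqref{eq:G}. Setting it equal to $1$ gives the stability threshold. Correcting that equation to second order in the amplitude gives the direction of bifurcation. The signs that were read from plots now follow from inequalities. These also yield the uniform bound $\mu>1/4$ without queue feedback, and a unique critical utilization with queue feedback when $\tau_2\le5\tau_1$.

All of these results are local. They do not say where solutions go after a sub-critical bifurcation. It would also be of interest to treat unequal weights or more than two delays, where the phase of the feedback need no longer be linear in the frequency.

\appendix
\section{Hopf Bifurcation Analysis}

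\subsection{Existence of Hopf bifurcation}

We use the Hopf theorem for delay equations in the following form; see~\cite[Chapters 1 and 4]{hkw}, and also~\cite[Chapter X]{dvvw}.

\begin{theorem}[Hopf]\label{thm:hopf}
Consider $\dot u(t)=kF\big(u(t),u(t-\sigma_1),u(t-\sigma_2)\big)$, where $\sigma_1,\sigma_2>0$ and $F$ is real analytic near the origin, with $F(0)=0$. Suppose that at $k=k_c>0$ the characteristic roots $\pm i$ are simple and satisfy $\re(d\lambda/dk)>0$, and that all other roots have negative real part. Then, for $k$ near $k_c$, the small non-constant periodic solutions form, up to time shifts, one family indexed by small $\eps>0$. They have period $2\pi/\omega$, and there are real constants $\mu,\nu$ such that
\[
\frac{k}{k_c}=1+\mu\eps^2+O(\eps^3),\qquad \omega=1+\nu\eps^2+O(\eps^3),
\]
and $u(t)=2\eps\cos\omega t+O(\eps^2)$ uniformly in $t$. These solutions are orbitally asymptotically stable if $\mu>0$, and unstable if $\mu<0$.
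\end{theorem}

By Theorem~\ref{thm:stab}, this applies to~\eqref{eq:model}, written as $\dot u=-k(1+u)h(w)$, with $k_c=1/c$. Since $k/k_c=\kappa/\kappa_c$, it remains only to show that $\mu$ is given by~\eqref{eq:mu}.

\subsection{Type and stability of Hopf bifurcation}

Take the periodic solution of Theorem~\ref{thm:hopf}, and let a subscript $n$ denote the Fourier coefficient of $e^{in\omega t}$. Equation~\eqref{eq:model} says that
\begin{equation}\label{eq:fourier}
in\omega\,[\log(1+u)]_n=-k\,[h(w)]_n,\qquad w_n=e^{-i\pi n\omega/2}\cos(n\delta\omega)\,u_n .
\end{equation}
We have $u_1=\eps+O(\eps^2)$, and we write $u_0=X\eps^2$ and $u_2=U\eps^2$, where $X$ and $U$ stay bounded as $\eps\to0$. Then
\[
w_0=X\eps^2,\qquad w_1=-ic\eps+O(\eps^2),\qquad w_2=-rcU\eps^2+O(\eps^3).
\]

Let $x$ be either $u$ or $w$. Then $x=\ell+\xi$, with $\ell=2\re(x_1e^{i\omega t})$ and $\xi=O(\eps^2)$ uniformly. A function $f(x)=x+\alpha x^2+\beta x^3+O(x^4)$ therefore satisfies
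\[
f(x)=x+\alpha(\ell^2+2\ell\xi)+\beta\ell^3+O(\eps^4).
\]
Reading off coefficients, we get
\begin{equation}\label{eq:rule}
\begin{aligned}
{}[f(x)]_0&=x_0+2\alpha|x_1|^2+O(\eps^3),\\
{}[f(x)]_2&=x_2+\alpha x_1^2+O(\eps^3),\\
{}[f(x)]_1&=x_1\Big(1+2\alpha\big(x_0+x_2\bar x_1/x_1\big)+3\beta|x_1|^2+O(\eps^3)\Big).
\end{aligned}
\end{equation}
We apply this to both sides of~\eqref{eq:fourier}. On the left $(\alpha,\beta)=(-\frac12,\frac13)$, and on the right $(\alpha,\beta)=\big(\eta,(1+\rho)\eta^2\big)$, by~\eqref{eq:h}.

Up to errors $O(\eps)$, the cases $n=0$ and $n=2$ read $X+2cq=0$ and $2i(U-\frac12)=rU+q$. Hence
\begin{equation}\label{eq:XU}
X=-2cq+O(\eps),\qquad U=\frac{1-iq}{2+ir}+O(\eps).
\end{equation}
For $n=1$, note that $-kw_1/(i\omega u_1)$ is exactly the function $G(k,\omega)$ of~\eqref{eq:G}. Since $\bar u_1/u_1=1+O(\eps)$ and $\bar w_1/w_1=-1+O(\eps)$, we obtain
\begin{equation}\label{eq:first}
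\begin{aligned}
G(k,\omega)&=\frac{1+(1-X-U)\eps^2+O(\eps^3)}{1+\big(2\eta(X+rcU)+3(1+\rho)q^2\big)\eps^2+O(\eps^3)}\\
&=1+N\eps^2+O(\eps^3),
\end{aligned}
\end{equation}
where, by~\eqref{eq:XU},
\[
N=1+2cq+(1-3\rho)q^2-(1+2qr)\,\frac{1-iq}{2+ir}.
\]
As~\eqref{eq:G} is in polar form, the terms of order $\eps^2$ in the modulus and the argument of~\eqref{eq:first} give
\[
\mu-(1+\delta\tan\delta)\,\nu=\re N,\qquad -\frac\pi2\,\nu=\im N .
\]
Thus $\mu=\re N-L\im N$. Since
\[
\frac{1-iq}{2+ir}=\frac{2-qr-i(r+2q)}{4+r^2},
\]
this is~\eqref{eq:mu}, and the proof of Theorem~\ref{thm:main} is complete. \qed

\end{document}
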